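\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Threshold for Performative Stability\\ under Expansive Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing an $\eps$-performatively stable model is intractable as soon as one round of retraining can stretch distances by a factor of $1+O(\eps)$. That hardness result allows the stretching to compound without limit. We study the problem in terms of $\kappa$, the largest factor by which \emph{any number} of rounds can stretch the distance between two models, and we show that the threshold for dimension-free computation is exactly $\pi/2$. For every $\kappa<\pi/2$, an $\eps$-stable model can be found with $\mathrm{poly}(1/\eps)$ deployments in any dimension. For every $\kappa>\pi/2$, there is a constant $\eps>0$ for which deterministic algorithms need $\Omega(d/\log d)$ deployments in dimension $d$, and in infinite dimension an $\eps$-stable model need not exist. The last statement determines the threshold for \emph{approximate} fixed points of uniformly Lipschitz maps in Hilbert space. Baillon's classical example, which is extremal for exact fixed points, gives no bound on this threshold. Finally, we show that $2^{\Omega(d)}$ deployments are necessary once $\kappa$ exceeds an absolute constant.
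\end{abstract}

\section{Introduction}

People react to the predictions made about them, so a deployed model helps to produce the data on which its successor is trained. Perdomo et al.~\cite{PZMH} describe this feedback by a map that assigns a data distribution $\mathcal D(x)$ to each model $x\in\X$. A learner who deploys $x$ and then retrains with a loss $\ell$ obtains
\[
G(x)=\argmin_{x'\in\X}\ \mathbb E_{z\sim\mathcal D(x)}[\ell(x';z)].
\]
Iterating $G$ is known as \emph{repeated risk minimization (RRM)}, and the fixed points of $G$ are the \emph{performatively stable} models.

If the loss is $\alpha$-strongly convex and $\beta$-jointly smooth, and $\mathcal D$ is $L$-Lipschitz in Wasserstein distance, then $G$ is $\rho$-Lipschitz for $\rho=L\beta/\alpha$. Hence RRM converges when $\rho<1$~\cite{PZMH}. Anagnostides, Chauhan, Panageas, Sandholm and Yan~\cite{ACPSY} showed that there is almost no room beyond this condition. Already at $\rho=1+O(\eps)$, finding an $\eps$-stable model is PPAD-hard and takes exponentially many deployments.

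The parameter $\rho$ describes only a single round. It does not separate a feedback loop that amplifies a perturbation by ten percent in total from one that amplifies it by ten percent in every round. The following quantity does.

\begin{definition}\label{def:kappa}
The \emph{long-run sensitivity} of retraining is $\kappa(G)=\sup_{t\ge0}\Lip(G^t)$, where $G^t$ is the $t$-th iterate of $G$ and Lipschitz constants are Euclidean.
\end{definition}

Equivalently, $\kappa(G)$ is the least $\kappa$ such that $G$ is nonexpansive in \emph{some} metric lying between $\norm{x-y}$ and $\kappa\norm{x-y}$; the metric $\sup_t\norm{G^t(x)-G^t(y)}$ attains it. For example, $\kappa(G)\le\kappa$ if retraining becomes nonexpansive after an unknown, possibly nonlinear, reparameterization of distortion $\kappa$. The condition $\rho\le1$ gives $\kappa(G)=1$. We ask:
\begin{quote}\centering
\emph{How much can retraining amplify perturbations before the cost of finding a stable model must grow with the size of the model?}
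\end{quote}

\subsection{Our results}

The answer is $\pi/2$. We call $x$ \emph{$\eps$-stable} if $\norm{x-G(x)}\le\eps$. A \emph{query} deploys a model $x$ and returns $G(x)$. A \emph{$\xi$-accurate} query may return any point of $\X$ within distance $\xi$ of $G(x)$, which accounts for retraining on a finite sample. Our first result is an algorithm.

\begin{theorem}\label{thm:upper}
Let $1\le\kappa<\pi/2$ and $\delta=1-2\kappa/\pi$. Let $\X$ be a closed convex set of diameter at most $D$ in a Hilbert space, and let $0<\eps\le D$. There is a deterministic algorithm that finds an $\eps$-stable point of any $G:\X\to\X$ with $\kappa(G)\le\kappa$ using at most
\[
N=(2D/\eps)^{O(\delta^{-1}\log(1/\delta))}
\]
queries. The queries need only be $(\eps/N)$-accurate.
\end{theorem}

Thus a constant amount of expansion, up to about $57\%$, is compatible with arbitrary accuracy. Our main result is that the constant cannot be increased.

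\begin{theorem}\label{thm:lower}
For every $\kappa>\pi/2$ there is an $\eps>0$ such that the following hold for self-maps $G$ of the Euclidean unit ball with $\kappa(G)\le\kappa$.
\begin{enumerate}
\item[(a)] In the sequence space $\ell_2$, some such map has no $\eps$-stable point.
\item[(b)] In $\R^d$, every deterministic algorithm needs $\Omega(d/\log d)$ exact queries to find an $\eps$-stable point.
\item[(c)] In $\R^d$, every randomized algorithm with $d^{-1/5}$-accurate queries needs $\Omega(d^{1/4})$ of them to find an $\eps$-stable point.
\end{enumerate}
The implied constants depend only on $\kappa$.
\end{theorem}

The bounds in Theorem~\ref{thm:lower} are polynomial in $d$. We obtain an exponential bound only at a larger constant.

\begin{theorem}\label{thm:exp}
There are absolute constants $\kappa_0$ and $\eps>0$ such that every randomized algorithm needs $2^{\Omega(d)}$ exact queries to find an $\eps$-stable point of a self-map $G$ of the unit ball of $\R^d$ with $\kappa(G)\le\kappa_0$. This holds even when $G^3=G$.
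\end{theorem}

All our lower bounds hold for the quadratic loss. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Long-run sensitivity & Deterministic queries in $\R^d$ & $\eps$-stable points in $\ell_2$\\
\midrule
$\kappa<\pi/2$ & $O(1)$ & always exist\\
$\kappa>\pi/2$ & $\Omega(d/\log d)$ & need not exist\\
$\kappa\ge\kappa_0$ & $2^{\Omega(d)}$ & need not exist\\
\bottomrule
\end{tabular}
\caption{Finding an $\eps$-stable point, for fixed $\kappa$ and a small enough constant $\eps$.}
\label{tab}
\end{table}

\paragraph{Why exact fixed points are not enough}
Let $S$ be the right shift on $\ell_2$ and $e_0$ the first basis vector. A version of Baillon's example~\cite{Baillon} is
\begin{equation}\label{eq:baillon}
x\longmapsto \cos\big(\tfrac\pi2\norm x\big)\,e_0+\sin\big(\tfrac\pi2\norm x\big)\,Sx/\norm x .
\end{equation}
It lifts the ball to a hemisphere at a cost of $\pi/2$, and it acts isometrically from then on. It has no fixed point. However, every slowly varying unit sequence is almost fixed, so $\eps$-stable points are easy to find. For a lower bound, all slowly varying sequences must be removed from the range at essentially no further cost.

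We do so by replacing the ball with the region where an indefinite quadratic form is small. The main technical step, Lemma~\ref{lem:lift}, shows that such a region can still be lifted at a cost arbitrarily close to $\pi/2$, although it is nonconvex and its boundary may be degenerate.

\subsection{Related work}

\paragraph{Performative stability beyond contraction}
For a general $\rho$-Lipschitz map, Halpern-type methods reach an error of about $(\rho-1)D$~\cite{Diak}, improved to $(1-1/\rho)D$ in~\cite{BCL}. The lower bounds in~\cite{HPV,ACPSY} show that an error of this order cannot be avoided efficiently. Diakonikolas~\cite{Diak} also treats \emph{gradually expansive} maps, whose expansion vanishes as the residuals vanish. Definition~\ref{def:kappa} instead permits constant expansion arbitrarily close to a solution. Farina and Perdomo~\cite{FP} avoid hardness by deploying mixtures of models, whereas we ask for a single model. Polynomial-time algorithms are now known for maps that are nonexpansive in a given $\ell_p$ norm~\cite{DFZ,lp,Fearnley}. In our setting the metric is unknown and need not come from a norm.

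\paragraph{Uniformly Lipschitz maps}
Maps with $\kappa(G)<\infty$ were introduced by Goebel and Kirk~\cite{GK}. On bounded closed convex subsets of Hilbert space, Lifshitz~\cite{Lif} proved that they have fixed points when $\kappa<\sqrt2$, and Baillon~\cite{Baillon} showed that they need not when $\kappa=\pi/2$. Tingley~\cite{Tingley} reached $\pi/2$ for maps that never decrease distances. Ma~\cite{Ma} recently proved existence for all $\kappa<\pi/2$; see also~\cite{exact}. The geometric idea behind Theorem~\ref{thm:upper}, a length bound for a curve in an auxiliary Hilbert space, is that of Ma's proof. What we add on that side is a finite-horizon form that yields a polynomial, noise-tolerant algorithm.

These results leave open whether \emph{approximate} fixed points persist above $\pi/2$. The standard uniformly Lipschitz map without them is the negative of a Lipschitz retraction of the ball onto the sphere~\cite{Nowak,BS}. Such retractions have Lipschitz constant above $4$; see the survey~\cite{CG}. We know of no earlier example with a constant near $\pi/2$.

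\section{Preliminaries}

\paragraph{Notation}
All Hilbert spaces are real, and direct sums are orthogonal. We write $\Pi$ for the nearest-point projection onto the unit ball; it is nonexpansive. A randomized algorithm must succeed with probability at least $2/3$.

\paragraph{From maps to performative prediction}
Every Lipschitz map $G:\X\to\X$ is an RRM map. As in~\cite{ACPSY}, take $\ell(x;z)=\frac12\norm{x-z}^2$ and let $\mathcal D(x)$ be the point mass at $G(x)$. Then $\rho=\Lip(G)\le\kappa(G)$. The residual $\norm{x-G(x)}$ is polynomially related to the first-order measure of stability used in~\cite{ACPSY}, as shown there. We therefore work directly with $G$.

We rely on two known results.

\begin{theorem}[\cite{Nowak,BS}]\label{thm:retract}
There is a Lipschitz map from the unit ball of $\ell_2$ to its unit sphere that is the identity on the sphere.
\end{theorem}

\begin{theorem}[\cite{Rub,BR}]\label{thm:brouwer}
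There are constants $L_1,c_1>0$ and $\eps_1\in(0,1)$ such that, for all large $m$, any randomized algorithm that finds an $\eps_1$-fixed point of every $L_1$-Lipschitz self-map $f$ of the unit ball of $\R^m$ with probability at least $1/2$ makes at least $2^{c_1m}$ queries to $f$.
\end{theorem}

The cited construction is on a cube with the normalized Euclidean norm. Projecting the circumscribed ball onto the cube gives the form above.

We use Theorem~\ref{thm:brouwer} as a finite-dimensional substitute for Theorem~\ref{thm:retract}. Given $f$, put $\lambda(w)=\min\{1,(3-\norm w)_+\}$ and define, for $v\in\R^m$,
\begin{equation}\label{eq:Rf}
R_f(v)=\Pi\Big(\eps_1^{-1}\big(3v-\lambda(3v)\,f(\Pi(3v))\big)\Big).
\end{equation}
This map is $O(1)$-Lipschitz, takes one query to evaluate, and equals $v/\norm v$ when $\norm v\ge1$. Suppose $\norm{R_f(v)}<1$. Then $\norm{3v}<2$, so $\norm{3v-f(\Pi(3v))}<\eps_1$, and $\Pi(3v)$ is an $\eps_1$-fixed point of $f$. In that case we say that the evaluation \emph{solves} $f$.

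\section{Computing stable points below the threshold}

The algorithm tracks how widely a stretch of the RRM trajectory is spread. For $x\in\X$, let
\[
r_N(x)=\min_{z}\Big(\frac1N\sum_{j=0}^{N-1}\norm{G^j(x)-z}^2\Big)^{1/2}.
\]
The minimum is attained at the mean of the $N$ iterates. Note that $r_N(x)\le D$ and $r_2(x)=\frac12\norm{x-G(x)}$. We show that restarting between the mean and one of the iterates reduces the spread. Set $K=\lceil4/\delta\rceil$; then $K\ge11$.

\begin{lemma}\label{lem:shrink}
Let $N=K^2n$ and $x_j=G^j(x)$, and let $z$ be the mean of $x_0,\dots,x_{N-1}$. One of the candidates
\[
y=z+\tfrac iK(x_j-z),\qquad 0\le i\le K,\quad 0\le j<N-n,
\]
satisfies $r_n(y)\le(1-\delta/2)\,r_N(x)$.
\end{lemma}

\begin{proof}
Put $r=r_N(x)/(1-K^{-2})$. Consider the Hilbert space of arrays indexed by $0\le j<N-n$ and $0\le t<n$, with the root-mean-square norm. In it, define the curve
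\[
\gamma(\lambda)_{j,t}=G^t\big(z+\lambda(x_j-z)\big)-z,\qquad \lambda\in[0,1].
\]
Since $\Lip(G^t)\le\kappa$, the curve is $\kappa r$-Lipschitz.

Its endpoints are nearly orthogonal. Indeed, $\gamma(0)_{j,t}$ does not depend on $j$, and $\gamma(1)_{j,t}=x_{j+t}-z$. For fixed $t$, the sum of $x_{j+t}-z$ over $j$ omits $n$ terms from a sum of $N$ terms that vanishes. By Cauchy--Schwarz, its average over $j$ has norm at most $\sqrt{nN}\,r_N(x)/(N-n)=r/K$. Hence $\ip{\gamma(0)}{\gamma(1)}\le(r/K)\norm{\gamma(0)}$.

Let $s=\min_\lambda\norm{\gamma(\lambda)}$, and suppose first that $s>r/K$. The angle between the endpoints is at least $\arccos(r/(Ks))\ge\frac\pi2(1-r/(Ks))$. Projecting the curve onto the sphere of radius $s$ does not increase its length, so $\kappa r\ge\frac\pi2(s-r/K)$. Thus $s\le(1-\delta+1/K)r$, and this also holds when $s\le r/K$.

Rounding the minimizer to a multiple $\lambda$ of $1/K$ gives
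\[
\norm{\gamma(\lambda)}\le\Big(1-\delta+\frac{1+\pi/4}{K}\Big)r\le\Big(1-\delta+\frac2K\Big)r_N(x)\le\Big(1-\frac\delta2\Big)r_N(x).
\]
Finally, $\norm{\gamma(\lambda)}^2$ is at least the average over $j$ of $r_n(z+\lambda(x_j-z))^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $J=\lceil(2/\delta)\ln(4D/\eps)\rceil$ and $N_i=2K^{2(J-i)}$. Start anywhere in $\X$. In round $i=0,\dots,J-1$, form the candidates of Lemma~\ref{lem:shrink} with $N=N_i$ and $n=N_{i+1}$. Run RRM from each candidate, and keep one with the smallest $r_n$. Round $i$ uses at most $N_i+(K+1)N_iN_{i+1}\le N_i^2$ queries, so the total is at most $2N_0^2$.

Suppose the queries are $\xi$-accurate. By telescoping, the $j$-th computed iterate of a trajectory is within $\kappa j\xi\le e:=2N_0\xi$ of the true one. Each computed candidate is then within $e$ of the true candidate, and each spread is estimated to within $e$. Since $r_n$ is $\kappa$-Lipschitz, a round turns a spread $r$ into a spread of at most $(1-\delta/2)r+4e$. For $\xi\le\delta\eps/(64N_0)$, the final point satisfies
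\[
r_2\le(1-\delta/2)^JD+8e/\delta\le\eps/2,
\]
so it is $\eps$-stable. The theorem follows with $N=64N_0^2/\delta$.
\end{proof}

\section{Lower bounds above the threshold}

We construct a map $G$ that is $(\pi/2+O(\eta))$-Lipschitz, takes values in a set $M$, and is nonexpansive on $M$. Expansion then happens only once along any trajectory. Throughout, $\eta>0$ is sufficiently small and $O(\cdot)$ hides absolute constants.

\subsection{Two lemmas}

The first lemma moves every point out of the region $\{q<0\}$ with the help of one extra coordinate. For $q(x)=\frac12(\norm x^2-1)$, this is the task performed by the hemisphere map in~\eqref{eq:baillon}.

\begin{lemma}[Lifting]\label{lem:lift}
Let $H$ be a Hilbert space and $B$ a self-adjoint operator with $0\preceq B\preceq I$. Let $q:H\to\R$ be $C^2$ with $\norm{\nabla^2q(y)-B}\le\eta$ for all $y$. There is a $(\pi/2+O(\eta))$-Lipschitz map $(Y,A):H\to H\oplus\R$, with $A\ge0$, such that:
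\begin{enumerate}
\item[(i)] $(Y(x),A(x))=(x,0)$ whenever $q(x)\ge0$;
\item[(ii)] $2q(Y(x))+A(x)^2\ge0$ for all $x$;
\item[(iii)] $Y(x)=y_k$ for $k=\lceil2\log_2(1/\eta)\rceil$, where $y_0=x$ and $y_{j+1}=x+t\nabla q(y_j)$ for some scalar $t=t(x)$.
\end{enumerate}
\end{lemma}

No lower bound on $\norm{\nabla q}$ is assumed, which is essential for our application. The proof is in Appendix~\ref{app:lift}.

In our instance, the extra coordinate will interact with the old ones through a cross term. The second lemma chooses its direction so that the cross term does no harm. Call $\nu:F\to F\oplus\R$ a \emph{sphere map} on a Hilbert space $F$ if it is $O(1)$-Lipschitz, takes values in the unit sphere, and satisfies $\nu(v)=(v/\norm v,0)$ for $\norm v\ge1$. We write $b=(b_F,b_\R)$ for elements of $F\oplus\R$.

\begin{lemma}[Steering]\label{lem:steer}
Given a sphere map $\nu$, there is a map $b:[0,\infty)\times F\to F\oplus\R$, each value of which is a multiple of a single value of $\nu$, such that
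\begin{gather*}
\norm{b(A,e)}=(1+2\eta)A,\qquad \ip{e}{b_F(A,e)}\ge-\eta A\norm{b(A,e)},\\
\norm{b(A,e)-b(A',e')}\le(1+O(\eta))\,|A-A'|+O(\exp(1/\eta))\,\norm{e-e'}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\mu(s)=\eta\ln(1+\exp(1/\eta)s/\eta)$. This function is concave, with $\mu(0)=0$, $\mu'(0)=\exp(1/\eta)$, $\mu(\eta)\ge1$ and $s\mu'(s)\le\eta$. The map $\theta(v)=\mu(\norm v)v/\norm v$, with $\theta(0)=0$, is therefore $\exp(1/\eta)$-Lipschitz. Set
\[
b(A,e)=(1+2\eta)\,A\,\nu(\theta(e/A)),\qquad b(0,e)=0 .
\]
If $\norm e\ge\eta A$, then $b_F$ is a nonnegative multiple of $e$. Otherwise the inner product bound follows from Cauchy--Schwarz. The Lipschitz bound in $e$ follows from that of $\theta$. The bound in $A$ follows from $A\norm{\partial_A\theta(e/A)}=s\mu'(s)\le\eta$, where $s=\norm e/A$.
\end{proof}

\subsection{A hard class of instances}

Fix a Hilbert space $F$ with a sphere map $\nu$, a window length $W=\lceil\eta^{-2}\exp(2/\eta)\rceil$, and an integer $n>W$. A model is a tuple
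\[
x=(x_0,\dots,x_{n-1};z)\in H:=F^n\oplus\R .
\]
For $y=(y_0,\dots,y_{n-1};z)$ and $b\in F\oplus\R$, define
\[
\Sigma(y,b)=\Big(b_F,y_0,\dots,y_{n-2};\ \sqrt{z^2+\norm{y_{n-1}}^2+b_\R^2}\Big),\qquad S(y)=\Sigma(y,0).
\]
Thus $\Sigma$ shifts the blocks, inserts $b_F$ at the front, and collects the remaining mass in the last coordinate. It is nonexpansive, and $\norm{\Sigma(y,b)}^2=\norm y^2+\norm b^2$.

We also allow $n=\infty$, provided that the last coordinate of $\nu$ is identically zero. In that case $H$ is the space of square-summable sequences in $F$, the coordinate $z$ is omitted, and $\Sigma(y,b)=(b_F,y_0,y_1,\dots)$.

\paragraph{Excluding slowly varying models}
Put $x_j=0$ for $j<0$, and let $Px$ be the sequence of moving averages
\[
(Px)_i=\frac1W\sum_{j=i}^{i+W-1}x_j,\qquad -\infty<i\le n-W .
\]
Then $\norm P\le1$. Define
\[
Q(x)=\norm x^2-\big(1+\tfrac\eta2\big)\norm{Px}^2,\qquad
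\chi(x)=\tfrac\eta6\big(1-\norm x^2\big)_+^3,\qquad
q=\tfrac12(Q-\chi),
\]
and let $M=\{x:\norm x\le1,\ q(x)\ge0\}$. The form $Q$ is negative on slowly varying sequences, and the term $\chi$ excludes a neighborhood of the origin. Since $\norm{\nabla^2\chi}\le\eta$, Lemma~\ref{lem:lift} applies to $q$ with $B=I-P^*P$.

We record how $Q$ changes under $\Sigma$. Let $\iota:F\to H$ place a vector in block $0$, so that $\norm{P\iota v}^2=\norm v^2/W$. We have $(PS(y))_i=(Py)_{i-1}$. Hence $PS$ is linear and $\norm{PS(y)}\le\norm{Py}$. The linear map
\[
e(y)=-\big(1+\tfrac\eta2\big)(P\iota)^*PS(y)\in F
\]
has norm at most $2/\sqrt W$. Expanding $P\Sigma(y,b)=PS(y)+P\iota b_F$ gives
\begin{equation}\label{eq:Q}
Q(\Sigma(y,b))\ge Q(y)+\big(1-\tfrac2W\big)\norm b^2+2\ip{e(y)}{b_F}.
\end{equation}

With $(Y,A)$ from Lemma~\ref{lem:lift} and $b$ from Lemma~\ref{lem:steer}, our self-map of the unit ball of $H$ is
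\begin{equation}\label{eq:G}
G(x)=\Pi\Big(\Sigma\big(Y(x),\,b\big(A(x),e(Y(x))\big)\big)\Big).
\end{equation}
For finite $n$, let $V_j\subseteq H$ be the subspace on which $z=0$ and $x_i=0$ for all $i\ge j$.

\begin{proposition}\label{prop:hard}
The map~\eqref{eq:G} satisfies $\kappa(G)\le\pi/2+O(\eta)$. Moreover, if $n=\infty$, or if $G(x)\in V_{n-W}$, then
\[
\norm{x-G(x)}>\eps_0:=\frac{\eta}{25W}.
\]
\end{proposition}

\begin{proof}
\emph{One step.} By Lemma~\ref{lem:steer} and the choice of $W$, the map $(y,A)\mapsto(y,b(A,e(y)))$ is $(1+O(\eta))$-Lipschitz. Both $\Sigma$ and $\Pi$ are nonexpansive. So $\Lip(G)\le\pi/2+O(\eta)$, which we may assume is at most $2$.

\emph{The range lies in $M$.} Write $y=Y(x)$, $A=A(x)$, $b=b(A,e(y))$ and $w=\Sigma(y,b)$. By~\eqref{eq:Q} and Lemma~\ref{lem:steer},
\[
Q(w)\ge Q(y)+\Big(1+2\eta-\tfrac2W(1+2\eta)^2\Big)A^2\ge Q(y)+A^2\ge\chi(y)\ge\chi(w).
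\]
The third inequality is Lemma~\ref{lem:lift}(ii), and the fourth holds because $\norm w\ge\norm y$. If $\norm w\le1$, then $G(x)=w\in M$. Otherwise $G(x)=w/\norm w$, and homogeneity gives $Q(G(x))\ge0=\chi(G(x))$.

\emph{Later steps.} By Lemma~\ref{lem:lift}(i), $G=S$ on $M$. Hence $G^t=S^{t-1}\circ G$ for all $t\ge1$. As $S$ is nonexpansive, the bound on $\kappa(G)$ follows.

\emph{The residual.} Suppose $\norm{x-G(x)}\le\eps_0$, and let $x'=G(x)\in M$. Then $\norm{x'-S(x')}\le2\eps_0$. Extend the blocks of $x'$ by zeros to a two-sided sequence. Under either hypothesis, $S(x')$ is the shift of this sequence, and $Px'$ is the average of its backward shifts by $0,\dots,W-1$ places. Therefore $\norm{x'-Px'}\le W\eps_0$. With $s=\norm{x'}^2\le1$, it follows that $\norm{Px'}^2\ge s-2W\eps_0$, and so $Q(x')\le4W\eps_0-\eta s/2$. Since $Q(x')\ge\chi(x')$,
\[
4W\eps_0\ge\tfrac\eta2s+\tfrac\eta6(1-s)^3\ge\tfrac\eta6 .
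\]
This contradicts the definition of $\eps_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $\eta$ so that Proposition~\ref{prop:hard} gives $\kappa(G)\le\min\{\kappa,2\}$, and put $\eps=\eps_0/2$.

\paragraph{Part (a)}
Take $F=\ell_2$, $n=\infty$ and $\nu(v)=(R(\Pi v),0)$, where $R$ is the retraction of Theorem~\ref{thm:retract}. Then $H$ is isometric to $\ell_2$, and Proposition~\ref{prop:hard} applies to every $x$.

\paragraph{Finite dimension}
Take $F=\R^m$ and a map $f$ as in Theorem~\ref{thm:brouwer}. Let $\nu(v)$ be the normalization of $(R_f(v),1-\norm{R_f(v)})$. That vector has norm at least $1/\sqrt2$, so $\nu$ is a sphere map. Evaluating $G$ takes at most one query to $f$, and $b_\R=0$ unless this query solves $f$.

The gradient $\nabla q(y)$ is a linear combination of $y$ and $P^*Py$, so it maps $V_j$ into $V_{j+W}$. Put $h=kW+1$ and $T=\lfloor(n-W)/h\rfloor$. Lemma~\ref{lem:lift}(iii) and Proposition~\ref{prop:hard} give the following property for $1\le i\le T$.
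\begin{quote}
$(\ast)$ If $p\in V_{(i-1)h}$ and the evaluation of $G(p)$ does not solve $f$, then $G(p)\in V_{ih}$ and $\norm{p-G(p)}>\eps_0$.
\end{quote}

We hide the blocks by a rotation, following the classical method of Nemirovski and Yudin~\cite{NY}. For a linear isometry $U:H\to\R^d$, let $G_U(x)=UG(U^\top x)$. Then $\kappa(G_U)\le\kappa$. If $x$ is $\eps$-stable for $G_U$, then $U^\top x$ is $\eps$-stable for $G$. Take $m=\lceil c_1^{-1}\log_2d\rceil$, so that solving $f$ takes at least $d$ queries. We count the output of an algorithm as its last query.

\paragraph{Part (b)}
Let $n=\lfloor d/(2m)\rfloor$, so that $T=\Theta(d/\log d)$. Suppose a deterministic algorithm always succeeds within $T$ queries. Given $f$, we simulate the algorithm and choose $U$ as we go.

Before query $x^{(i)}$, only the columns of $U$ belonging to $V_{(i-1)h}$ have been fixed. We require all remaining columns to be orthogonal to $x^{(1)},\dots,x^{(i)}$, which is possible because $d\ge mn+1+T$. Then $p=U^\top x^{(i)}$ is already determined and lies in $V_{(i-1)h}$. We evaluate $G(p)$ and stop if this solves $f$. Otherwise we fix the columns for $V_{ih}$ and return $UG(p)$.

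If $f$ is never solved, then completing $U$ gives an instance on which, by $(\ast)$, the algorithm fails. So the simulation solves every $f$ within $T<d$ queries, a contradiction.

\paragraph{Part (c)}
Let $n=\lfloor d^{1/4}\rfloor$ and $\xi=d^{-1/5}$, and draw $U$ uniformly at random. Answer query $x^{(i)}$ with $UG(p_i)$, where $p_i$ is the orthogonal projection of $U^\top x^{(i)}$ onto $V_{(i-1)h}$. Stop if $f$ is solved.

By $(\ast)$, until the simulation stops, $x^{(i)}$ is determined by $f$, the coins of the algorithm, and the columns of $U$ belonging to $V_{(i-1)h}$. Conditionally on these, the other columns form a uniformly random orthonormal frame in the orthogonal complement. Hence
\[
\mathbb E\norm{U^\top x^{(i)}-p_i}^2\le(mn+1)/d .
\]
By Markov's inequality, all these distances are at most $\xi/2$, except with probability $4T(mn+1)/(d\xi^2)=o(1)$.

On that event every answer is $\xi$-accurate. If $f$ is not solved, then $(\ast)$ also shows that every query has residual greater than $\eps_0-3\xi/2>\eps$, for large $d$. An algorithm that succeeds with probability $2/3$ within $T=\Theta(d^{1/4})$ queries would therefore solve every $f$ with probability $2/3-o(1)$. This contradicts Theorem~\ref{thm:brouwer}.\qed

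\section{An exponential lower bound}

When constant factors do not matter, the shift can be replaced by a reflection.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $m=\lfloor d/2\rfloor$. We define $G$ on pairs $(v,\zeta)$ of points in the unit ball of $\R^m$. Precomposing with the projection onto this product and rescaling gives a self-map of the unit ball of $\R^d$, to which the same argument applies.

Let $L_0$ be an absolute bound on $\Lip(R_f)$. Since $R_f$ fixes the unit sphere,
\begin{equation}\label{eq:near}
\norm{R_f(v)-v}\le(L_0+1)(1-\norm v)\qquad\text{for }\norm v\le1 .
\end{equation}
Draw a uniformly random unit vector $u\in\R^m$ and put $z(\zeta)=(2\ip u\zeta-\norm\zeta)_+$. Let $w=w(v,\zeta)$ be the point nearest to $v$ in the ball with center $R_f(v)$ and radius $(L_0+1)z(\zeta)$. It lies on the segment from $R_f(v)$ to $v$, and it is an $O(1)$-Lipschitz function of $(v,\zeta)$. Set
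\[
G(v,\zeta)=\big(-w,\ (1-\norm w)u\big).
\]
If $\zeta=(1-\norm v)u$, then $z(\zeta)=1-\norm v$, and~\eqref{eq:near} gives $w=v$. So $G$ acts on its range as the reflection $(v,\zeta)\mapsto(-v,\zeta)$. Hence $G^3=G$, and $\kappa(G)\le\kappa_0$ for an absolute constant $\kappa_0$.

Suppose that a query $x=(v,\zeta)$ has $z(\zeta)=0$ and that evaluating $R_f(v)$ does not solve $f$. Then $G(x)=(-R_f(v),0)$, which does not depend on $u$. Also $\norm{G(x)-G^2(x)}=2$, so $\norm{x-G(x)}\ge2/\kappa_0$.

Now simulate a $T$-query algorithm by answering $(-R_f(v),0)$ until $f$ is solved. The simulated queries are independent of $u$. By the standard bound on spherical caps, they all have $z(\zeta)=0$ except with probability $Te^{-m/8}$. An algorithm that finds a $(1/\kappa_0)$-stable point therefore solves $f$ with probability at least $2/3-Te^{-m/8}$. Theorem~\ref{thm:brouwer} gives $T=2^{\Omega(m)}$.
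\end{proof}

\section{Conclusion}

When expansion is measured over the whole course of retraining, performative stability remains tractable well beyond nonexpansiveness. The number of deployments can be made independent of the dimension for every $\kappa<\pi/2$, and for no $\kappa>\pi/2$.

Three questions remain. We do not settle the endpoint $\kappa=\pi/2$. Just above the threshold, our bound for randomized algorithms uses slightly inexact queries, and we do not know whether this is necessary. Finally, we do not know whether exponential hardness also begins at $\pi/2$, or whether there is an intermediate range in which $\mathrm{poly}(d)$ deployments suffice.

\appendix

\section{Proof of the lifting lemma}\label{app:lift}

Put $c=2/\pi$. For $\varphi\in[0,\pi/2]$, define
\[
\sigma(\varphi)=\frac{c\,\varphi}{\sin\varphi},\qquad t(\varphi)=1-\sigma(\varphi),\qquad s(\varphi)=1-c(\cos\varphi+\varphi\sin\varphi),
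\]
with $\sigma(0)=c$. The function $t$ decreases from $1-c$ to $0$. Direct differentiation gives
\begin{equation}\label{eq:ids}
t'\sin\varphi=\sigma\cos\varphi-c,\qquad s=t+t'\sin\varphi\cos\varphi=c\int_\varphi^{\pi/2}\theta\cos\theta\,d\theta .
\end{equation}
In particular, $0\le s\le t\le1-c$. Also $t\le1-c\varphi\le\cos\varphi$. We need one further inequality.

\begin{claim}\label{claim:trig}
For $0\le\varphi<\pi/2$, we have $\big(\sigma t-cs/\cos\varphi\big)^2\le(\sigma^2-c^2)\,t^2$.
\end{claim}

\begin{proof}
Both sides vanish at $\varphi=0$, so let $\varphi>0$. Put $\omega=\varphi/\sin\varphi$ and $\zeta=s/(t\cos\varphi)$. The claim says that $|\zeta-\omega|\le\sqrt{\omega^2-1}$. We have $\omega-\sqrt{\omega^2-1}\le1/\omega$. Since an arc is longer than its chord, $\varphi^2\ge\sin^2\varphi+(1-\cos\varphi)^2$, and so $\sqrt{\omega^2-1}\ge\tan(\varphi/2)$. It therefore suffices to prove
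\[
1/\omega\le\zeta\le1+\tan(\varphi/2).
\]
We use the expansion $\omega=1+\sum_{j\ge1}a_j\varphi^{2j}$, valid for $|\varphi|<\pi$, in which
\[
a_j=2\pi^{-2j}\sum_{i\ge1}(-1)^{i+1}i^{-2j}\ge\pi^{-2j}.
\]

The lower bound rearranges to $(\omega-\cos\varphi)/\varphi^2\ge c$. As a power series in $\varphi^2$, the left side has coefficients $a_j-(-1)^j/(2j)!$ for $j\ge1$. These are nonnegative for $j\ge3$, because $(2j)!\ge\pi^{2j}$ for $j\ge4$. So the left side is a convex function of $\varphi^2$. At $\varphi=\pi/2$ its derivative is zero and its value is $c$, which is therefore its minimum.

For the upper bound, first let $\varphi\le\pi/4$. Since $s\le t$,
\[
\zeta\le1/\cos\varphi=1+\tan\varphi\tan(\varphi/2)\le1+\tan(\varphi/2).
\]
Now let $\psi=\pi/2-\varphi\le\pi/4$. The integral in~\eqref{eq:ids} gives $s\le1-\sin\varphi$. By convexity of the tangent,
\[
s/\cos\varphi\le\tan(\psi/2)\le(4\psi/\pi)(\sqrt2-1).
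\]
The expansion of $\omega$ shows that $t$ is concave, so $t(\varphi)\ge(4\psi/\pi)\,t(\pi/4)=(4\psi/\pi)(1-1/\sqrt2)$. Hence $\zeta\le\sqrt2=1+\tan(\pi/8)\le1+\tan(\varphi/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We first construct a lift that satisfies (i) and (ii) by describing its inverse. We then truncate it to obtain (iii).

\paragraph{Step 1: the inverse map}
Let $\Omega=\{q<0\}$. For $y\in\Omega$, put
\[
g=\nabla q(y),\qquad a=\sqrt{-2q(y)},\qquad \varphi=\arctan(\norm g/a),\qquad \Phi(y)=y-t(\varphi)\,g .
\]
Outside $\Omega$, put $a=0$, $t=0$ and $\Phi(y)=y$. The map $\Phi$ is $C^1$ on $\Omega$, since $t(\varphi)$ is a smooth function of $\norm g^2/a^2$. It is continuous on $H$, since on $\Omega$
\begin{equation}\label{eq:small}
t\norm g\le\norm g\cos\varphi\le a .
\end{equation}

Fix $y\in\Omega$. Write $g=r\sin\varphi\cdot\mathbf n$ and $a=r\cos\varphi$, where $\mathbf n$ is a unit vector, chosen arbitrarily if $g=0$. Decompose vectors as $v=v_n\mathbf n+v_\perp$ with $v_\perp\perp\mathbf n$. A dot denotes the derivative in the direction $\dot y=v$. Put
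\[
u=v-\nabla^2q(y)v,\qquad p=v_n/\cos\varphi .
\]
Then $\dot g=v-u$ and $\dot a=-v_n\tan\varphi$, so
\begin{equation}\label{eq:speed}
\norm{(\dot y,\dot a)}^2=p^2+\norm{v_\perp}^2 .
\end{equation}
If $g\ne0$, then $r\dot\varphi=(v_n-u_n)\cos\varphi-\dot a\sin\varphi=p-u_n\cos\varphi$. Thus
\begin{equation}\label{eq:tdot}
\dot t\,g=t'\sin\varphi\,(p-u_n\cos\varphi)\,\mathbf n ,
\end{equation}
and this holds trivially if $g=0$. For $x=\Phi(y)$ we have $\dot x=\sigma v+tu-\dot t\,g$. By~\eqref{eq:ids} and~\eqref{eq:tdot},
\begin{equation}\label{eq:xdot}
\dot x=(cp+su_n)\,\mathbf n+(\sigma v_\perp+tu_\perp).
\end{equation}

We have $\sigma\ge c$, $0\le s\le t\le1-c$ and $\norm u\le(1+\eta)\norm v$. Therefore
\[
\ip{\dot x}{v}\ge\big(c-(1-c)(1+\eta)\big)\norm v^2\ge\tfrac14\norm v^2 .
\]
Split any segment at its first and last points outside $\Omega$, if there are any. The outer pieces have interiors in $\Omega$, and $\Phi$ fixes both ends of the middle piece. It follows that $\ip{\Phi(y)-\Phi(y')}{y-y'}\ge\frac14\norm{y-y'}^2$ on all of $H$.

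By the Minty--Browder theorem, a continuous strongly monotone map of a Hilbert space is a bijection with a Lipschitz inverse. Since $\Phi$ fixes the complement of $\Omega$ pointwise, $\Phi(\Omega)=\Omega$. The derivative of $\Phi$ on $\Omega$ is coercive, hence invertible, so $\Phi^{-1}$ is $C^1$ there. From now on, we regard $y=\Phi^{-1}(x)$, and with it $g$, $a$ and $t$, as functions of $x$.

\paragraph{Step 2: the constant $\pi/2$}
Let $w=(I-B)v$. Then $\norm{u-w}\le\eta\norm v$ and $\ip vw\ge0$. Let $X$ be the right side of~\eqref{eq:xdot} with $w$ in place of $u$, so that $\norm{\dot x-X}\le\eta\norm v$. Using $v_nw_n\ge-\ip{v_\perp}{w_\perp}$, we get
\begin{align*}
\norm X^2-c^2\big(p^2+\norm{v_\perp}^2\big)
&\ge\frac{2cs}{\cos\varphi}\,v_nw_n+\norm{\sigma v_\perp+tw_\perp}^2-c^2\norm{v_\perp}^2\\
&\ge(\sigma^2-c^2)\norm{v_\perp}^2+2\Big(\sigma t-\frac{cs}{\cos\varphi}\Big)\ip{v_\perp}{w_\perp}+t^2\norm{w_\perp}^2 .
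\end{align*}
The last expression is nonnegative by Claim~\ref{claim:trig}. With~\eqref{eq:speed}, this gives $\norm{\dot x}\ge(c-\eta)\norm{(\dot y,\dot a)}$. Hence, on $\Omega$, the derivative of $x\mapsto(y,a)$ has norm at most $\pi/2+O(\eta)$.

\paragraph{Step 3: truncation}
Define $y_j$ as in (iii), with the scalar $t=t(x)$ above. Set $Y=y_k$ and $A=(1+\eta)a$. Properties (i) and (iii) are immediate, and so is (ii) outside $\Omega$.

Let $x\in\Omega$ and $\Delta_j=y-y_j$. Since $y=x+t\nabla q(y)$,
\[
\Delta_0=tg,\qquad \Delta_{j+1}=t\big(\nabla q(y)-\nabla q(y_j)\big).
\]
As $t(1+\eta)\le\frac12$, we have $\norm{\Delta_j}\le2^{-j}t\norm g$ and $\norm{\Delta_k}\le2^{2-k}t^2\norm g$. Now $2^{-k}\le\eta^2$, so~\eqref{eq:small} gives
\[
2q(Y)\ge-a^2-2\norm g\norm{\Delta_k}-2\norm{\Delta_k}^2\ge-(1+10\eta^2)a^2\ge-A^2 .
\]
This proves (ii).

It remains to bound the derivative of $\Delta_k$. By Step 2 and~\eqref{eq:tdot}, each of $\norm{\dot y}$, $\norm{\dot\Delta_0}$ and $|\dot t|\norm g$ is $O(\norm{\dot x})$. Differentiating the recursion gives
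\[
\dot\Delta_{j+1}=\dot t\big(\nabla q(y)-\nabla q(y_j)\big)+t\nabla^2q(y_j)\dot\Delta_j+t\big(\nabla^2q(y)-\nabla^2q(y_j)\big)\dot y .
\]
Any two Hessians of $q$ differ by at most $2\eta$, so
\[
\norm{\dot\Delta_{j+1}}\le\tfrac12\norm{\dot\Delta_j}+O(2^{-j}+\eta)\norm{\dot x}.
\]
Thus $\norm{\dot\Delta_k}=O(k2^{-k}+\eta)\norm{\dot x}=O(\eta)\norm{\dot x}$, and the derivative of $(Y,A)$ on $\Omega$ has norm at most $\pi/2+O(\eta)$.

The map $(Y,A)$ is continuous on $H$, because $\norm{\Delta_k}\le a$, and it equals $(x,0)$ outside $\Omega$. Splitting segments as in Step 1 shows that it is $(\pi/2+O(\eta))$-Lipschitz on $H$.
\end{proof}

\end{document}
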